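\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{What a Noisy Smart Meter Reveals: An Asymptotically Exact Law for Non-Intrusive Load Monitoring over Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise is injected into smart meter data to limit what non-intrusive load monitoring (NILM) can infer, but the differential privacy parameter does not say what is actually protected. In this paper, we answer this question for $N$ independent appliances with generic power ratings and arbitrary usage laws. Let $X_i\in\{0,1\}^T$ be the trajectory of appliance $i$, and let the noise have scale $2^{-b}$. We prove that the meter leaks
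\[
\min_{V}\Big\{\sum\nolimits_{i} H(X_i \bmod V)+b\dim V\Big\}
\]
bits, where $V$ ranges over the subspaces of $\R^T$. The error is $o(N)$ bits per reading, uniformly in the horizon and in the usage laws. The minimizers form a hierarchy. To leading order, the meter discloses each trajectory modulo the minimizing subspace and nothing else. From this we derive the accuracy curve of the best possible NILM algorithm. For hidden Markov appliances, it jumps from blind guessing to perfect accuracy when $b$ crosses the total entropy rate. The proof combines an interpolation argument with the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}

A smart meter reports one number at a time: the total demand of a home, a building or a campus. Non-intrusive load monitoring (NILM) tries to recover from these numbers which appliances were running \cite{hart}. This is useful for demand side management, and it also exposes the routines of the occupants. A standard defense is to perturb each reading so that it satisfies $\epsilon$-differential privacy (DP) \cite{dwork}.

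A consumer who is offered a value of $\epsilon$ will ask what an observer can still find out. Wang, Zhang, Lu and Wu \cite{wang} proposed to answer in terms of NILM accuracy, and gave bounds for a compressive sensing decoder and a hierarchical extension of it. As they point out, their multi-shot bounds lose their content as the horizon grows, because decoding errors may cascade. Their experiments nevertheless suggest a general law. Seven algorithms showed accuracies that were piecewise linear in $\ln(1/\epsilon)$, and replacing Laplace noise by staircase noise made little difference.

In this work, we find the law that governs the best possible observer when the number of appliances is large. Each noise level determines a subspace of time patterns. Changes of an appliance's trajectory along this subspace are hidden, and everything else about the trajectory is exposed. The subspace depends on how the appliances are used, and on the noise only through its scale.

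\subsection{Related Works}

Several limits on NILM are known that do not depend on the algorithm. Dong \emph{et al.} \cite{dong} bound the probability of distinguishing usage scenarios by hypothesis testing. Farokhi \cite{farokhi} gives Cram\'er--Rao bounds for switching times, and Zhang \emph{et al.} \cite{zhang} give such bounds for repeated private aggregates. \'Acs and Castelluccia \cite{acs} evaluate inference of single appliances from noisy traces. Li \emph{et al.} \cite{li} minimize the mutual information between total demand and meter data by means of a battery. These works do not determine what can be learned when many unknown trajectories are superposed. Behr and Munk \cite{behr} study identifiability of such superpositions without noise.

The closest mathematical result comes from distributed source coding. Lalitha \emph{et al.} \cite{lalitha} compress a fixed number of correlated memoryless sources over a finite field with one common linear code. They show that a chain of subspaces, defined by entropy per dimension, determines which linear combinations can be decoded. Our hierarchy is the real analogue of their chain, with time slots in the role of sources. The new difficulty is that the number of time slots is unbounded, while the ratings, which play the role of the code, are drawn only once. Our threshold is an instance of the all-or-nothing phenomenon known from sparse regression \cite{reeves}.

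Our main external tool is the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao \cite{ggmt}. Abbe \emph{et al.} \cite{abbe} used it to show that certain conditional laws arising from Reed--Muller codes are close to subspaces, and we use it in that spirit. Cohen and Zakharov \cite{cohen} used it to find quotients of $\F_2^n$ in which entropy is nearly additive. We pass from $\F_2$ to the integers by adapting the reduction modulo $2$ of Green, Manners and Tao \cite{gmt}. We also borrow the cavity method \cite{ass}, the area argument of coding theory \cite{mmu}, the use of a few revealed variables to remove correlations \cite{montanari}, the view of digits as parallel channels \cite{adt}, and binary expansion for sums of dilates \cite{bukh}.

\subsection{Our Contributions}

\begin{itemize}
\item \textit{Leakage Formula}: We determine the mutual information between appliance states and meter data up to $o(N)$ bits per reading (Theorem \ref{thm:leak}). No stationarity, mixing or bound on the horizon is assumed.
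\item \textit{Hierarchy of Disclosure}: We identify what is revealed about each appliance (Theorem \ref{thm:what}). This gives the optimal accuracy for short horizons, and for every horizon if the observer can check a small fraction of the true states (Theorem \ref{thm:acc}).
\item \textit{Sharp Threshold for Multi-shot NILM}: For hidden Markov appliances and no checks, we locate the critical noise level (Theorem \ref{thm:thr}). On one side no algorithm beats guessing. On the other side errors need not cascade.
\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:leak} gives the leakage formula, and Section \ref{sec:nilm} its consequences for NILM. Section \ref{sec:cases} works out examples, and Section \ref{sec:end} discusses limitations. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

Logarithms are to base $2$, and $C$ denotes an absolute constant that may change from line to line.

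\subsection{Metering Model}

There are $N\ge2$ appliances and $T\ge1$ readings. Appliance $i$ has an on/off trajectory $X_i\in\{0,1\}^T$, a rating $P_i$, and a fluctuation $z_i\in\R^T$ around its rated consumption. The released data $Y=(y_1,\dots,y_T)$ are
\begin{equation}
y_t=\sum\nolimits_{i=1}^N (P_iX_{it}+z_{it})+n_t ,
\end{equation}
where $n_t$ is the injected noise. The observer knows $Y$, the ratings $P=(P_i)$ and all probability laws. It may also hold finite-valued side information $A_i$ on each appliance, such as its initial state. We write $X=(X_i)$ and $A=(A_i)$.

\begin{assumption}[Independent Appliances]\label{as1}
The triples $(X_i,A_i,z_i)$ are independent over $i$. Their laws are arbitrary and may differ.
\end{assumption}

\begin{assumption}[Generic Ratings]\label{as2}
The ratings lie in $[0,1]$ and are independent of each other and of the triples. Each has a density whose total variation, as a function on $\R$, is at most $\kappa$, where $\kappa\ge2$.
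\end{assumption}

\noindent\textbf{Remark:} Arbitrary nominal ratings with a uniform tolerance of width $2/\kappa$ qualify. Our errors depend on $\kappa$ only through $(\log\kappa)/N$. Hence the tolerance may be very small, and the ratings may have very different magnitudes.

\begin{assumption}[Noise Scale]\label{as3}
The $n_t$ are independent of each other and of everything else. For some $\lambda\in(0,1)$ and every $t$, the density of $n_t$ is at most $\kappa/\lambda$, and $\E|n_t|+\sum_i\E|z_{it}|\le\kappa\lambda$.
\end{assumption}

These assumptions are in force throughout. We measure errors by
\begin{equation}
\omega=N^{-1/12}\log N+N^{-1}\log\kappa ,
\end{equation}
which does not depend on $T$ and tends to $0$ when $N\to\infty$ with $\log\kappa=o(N)$.

\subsection{From the DP Parameter to Resolution}

\begin{definition}
The \emph{resolution} of the released data is $b=\log(1/\lambda)$.
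\end{definition}

Let $\Delta f$ be the sensitivity, in the units of Assumption \ref{as2}. The Laplace mechanism has mean absolute value $\lambda=\Delta f/\epsilon$. The staircase mechanism \cite{geng}, tuned as in \cite{wang}, has mean absolute value $\lambda=\Delta f/(2\sinh(\epsilon/2))$. Both densities are at most $1/(2\lambda)$. Thus
\begin{equation}\label{eq:b}
b_{\rm Laplace}=\log\frac{\epsilon}{\Delta f},\qquad b_{\rm staircase}=\log\frac{2\sinh(\epsilon/2)}{\Delta f}.
\end{equation}
In \cite{wang}, $\Delta f$ is calibrated to the fluctuations, so $b$ can be large for moderate $\epsilon$. If $|z_{it}|\le\Delta f$, Laplace noise satisfies Assumption \ref{as3} once $\kappa\ge 1+N\epsilon$.

We study the leakage $I(X;Y\mid P,A)$ and the optimal value of the multi-shot accuracy of \cite{wang},
\begin{equation}
\alpha^*=\sup_{\hat X}\Big(1-\frac{\E\|\hat X(Y,P,A)-X\|_1}{NT}\Big),
\end{equation}
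where the supremum is over all algorithms.

\section{Information Leakage under DP}\label{sec:leak}

\subsection{A Hierarchy of Subspaces}

For a subspace $V\subseteq\R^T$, let $X_i\bmod V$ be the coset $X_i+V$. For example, if $V$ consists of the constant vectors, this coset records the switch events of appliance $i$. Define
\begin{equation}
\cH(V)=\sum_{i=1}^N H(X_i\bmod V\mid A_i),\qquad F_b(V)=\cH(V)+b\dim V,\qquad \Phi(b)=\min_V F_b(V).
\end{equation}

\begin{lemma}\label{lem:chain}
For each $b>0$, $F_b$ has a smallest minimizer $V_b$, and $V_{b'}\subseteq V_b$ when $b<b'$. The function $\Phi$ is concave and piecewise linear, with slopes in $\{0,\dots,T\}$. It is constant for $b\ge N$.
\end{lemma}

\subsection{The Leakage Formula}

\begin{theorem}\label{thm:leak}
For all $N$, all $T$ and all usage laws,
\begin{equation}
\big|I(X;Y\mid P,A)-\Phi(b)\big|\le C\omega NT .
\end{equation}
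\end{theorem}

In particular, the leakage of the Laplace mechanism is, to leading order, a piecewise linear function of $\log\epsilon$ whose slope is the dimension of the hidden subspace.

The upper bound is easy to explain. Once every $X_i\bmod V$ is known, the noiseless load has $\dim V$ degrees of freedom, and each carries about $b$ bits. The theorem says that nothing else limits the leakage.

A random coding argument does not prove this. A union bound over the relevant subspaces costs on the order of $T^2$ bits, which exceeds the entire entropy of $X$ when $T\gg N$. We instead read the digits of the meter as random linear measurements over a finite field, and add appliances and measurements one at a time. At a typical step, the conditional law of the next measurement gains little entropy when convolved with itself. The PFR theorem extracts a subspace from this law, and the gain in leakage is at least the corresponding share of $\Phi(b)$.

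\noindent\textbf{Remark:} Suppose that the appliances are independent only given a common variable $O$, such as occupancy, which is independent of the ratings and the noise. Conditioning on $O$ changes the leakage by at most $H(O)$. So Theorem \ref{thm:leak} holds with $\Phi$ averaged over $O$ and an additional error $H(O)$.

\section{Optimal Multi-shot NILM}\label{sec:nilm}

\subsection{What Is Revealed about Each Appliance}

\begin{theorem}\label{thm:what}
Let $0<\gamma<1$ and $\zeta=C\sqrt{\omega/\gamma}$. Then
\begin{align}
\sum\nolimits_i H\big(X_i\bmod V_{(1-\gamma)b}\,\big|\,Y,P,A\big)&\le\zeta NT,\label{eq:all}\\
\sum\nolimits_i I\big(X_i;\,Y,P,A\,\big|\,X_i\bmod V_{(1+\gamma)b},\,A_i\big)&\le\zeta NT.\label{eq:nothing}
\end{align}
\end{theorem}

This gives a physical meaning to the privacy parameter. For an average appliance, up to $o(T)$ bits and a small change of $b$, releasing the meter data is the same as publishing $X_i\bmod V_b$. The hierarchy is one of time patterns, and the sizes of the ratings play no role in it.

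\subsection{The Optimal Accuracy}

Let $\alpha(V)$ be the accuracy of an observer who is simply handed the cosets:
\begin{equation}
\alpha(V)=\frac1{NT}\sum_{i,t}\E\max_{x\in\{0,1\}}\Pr(X_{it}=x\mid X_i\bmod V,\,A_i).
\end{equation}
This quantity involves one appliance at a time.

Over a long horizon, $o(T)$ bits can still affect accuracy; see Section \ref{sec:counter}. A few labels remove this effect. We say that the observer has \emph{spot checks of level $L$} if each $A_i$ includes $k_i$ independent uniformly random times and the true states of appliance $i$ at those times. Here $k_i$ is uniform on $\{0,\dots,L-1\}$, and the counts and times are independent of everything else. Level $L=1$ means no checks. As part of $A_i$, the checks enter the definitions of $V_b$ and $\alpha(V)$.

\begin{theorem}\label{thm:acc}
With spot checks of level $L\ge1$, and $\gamma,\zeta$ as in Theorem \ref{thm:what},
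\begin{equation}
\alpha(V_{(1-\gamma)b})-\theta\le\alpha^*\le\alpha(V_{(1+\gamma)b})+\theta,\qquad\theta=(2\zeta T/L)^{1/4}.
\end{equation}
\end{theorem}

Letting $\gamma\to0$ slowly, we see that the privacy--accuracy curve is $b\mapsto\alpha(V_b)$, up to a vanishing error in accuracy and a vanishing relative error in $b$. This holds without checks when $T=o(\omega^{-1/2})$. It holds for every $T$ when $L=\lceil\sqrt\zeta\,T\rceil$, that is, when a vanishing fraction of the states is checked.

\subsection{A Sharp Threshold for Hidden Markov Appliances}

In the factorial hidden Markov model commonly used in NILM, no checks are needed. Fix a finite list of stationary, irreducible, aperiodic, finite-state Markov chains, each with a nonconstant on/off labeling of its states.

\begin{theorem}\label{thm:thr}
Suppose that each $X_i$ is the label sequence of a chain from the list, and that there is no side information. Let $H_\star$ be the sum of the entropy rates of the $N$ label sequences. Fix $c>0$ and let $N\to\infty$ with $\log\kappa=o(N)$.
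\begin{enumerate}
\item If $b\le H_\star-cN$, then $\alpha^*-\alpha(\R^T)\to0$ uniformly in $T$. Here $\alpha(\R^T)$ is the accuracy of guessing without meter data.
\item If $b\ge H_\star+cN$ and $T\to\infty$ at any rate, then $\alpha^*\to1$.
\end{enumerate}
\end{theorem}

Below the threshold, observing for longer does not help, although the guarantee obtained by composing DP over time deteriorates without bound. Above it, cascading failure is avoidable, even without the initial state.

\section{Case Studies}\label{sec:cases}

The following examples are solved analytically. They have no side information and no fluctuations, and $h_2$ is the binary entropy function. We use one elementary bound. Choose a basis $v_1,v_2,\dots$ of $V^\perp$ whose last nonzero coordinates are at times $t_1<t_2<\cdots$. The chain rule applied to $(v_k\cdot X_i)_k$ gives
\begin{equation}\label{eq:pivot}
H(X_i\bmod V)\ge\sum\nolimits_{k=1}^{T-\dim V}H\big(X_{it_k}\mid X_{it},\,t<t_k\big).
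\end{equation}

\subsection{One Switching Step}

Let $T=2$. Each appliance starts in a uniform state and switches with probability $q>0$, where $h_2(q)+2q<1$. The best line is spanned by $(1,1)$, and with $\beta=b/N$,
\[
\Phi(b)/N=\min\{2\beta,\ h_2(q)+q+\beta,\ 1+h_2(q)\}.
\]
By Theorem \ref{thm:acc},
\[
\alpha^*\to\begin{cases}1/2,&\beta<h_2(q)+q,\\ (1+q)/2,&h_2(q)+q<\beta<1-q,\\ 1,&\beta>1-q.\end{cases}
\]
In the middle phase, almost every switch is attributed to the right appliance, while the states of the other appliances stay hidden.

\subsection{Daily Profiles}

Let all states be independent, with $\Pr(X_{it}=1)=\pi_t$. By \eqref{eq:pivot}, $\Phi(b)=\sum_t\min\{b,Nh_2(\pi_t)\}$. Away from ties, $V_b$ is spanned by the time slots with $Nh_2(\pi_t)>b$. The quiet hours are exposed first.

\subsection{Choice of the Noise Mechanism}

Mechanisms satisfying Assumption \ref{as3} matter only through $b$. For small $\epsilon$, the two resolutions in \eqref{eq:b} nearly agree, which is consistent with the robustness reported in \cite{wang}. For large $\epsilon$ they differ greatly. With $\Delta f=1$, the threshold of Theorem \ref{thm:thr} is at $\epsilon=2^{H_\star+o(N)}$ for Laplace noise, but at $\epsilon=(2\ln2)H_\star+o(N)$ for staircase noise.

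\subsection{Why Checks or Mixing Are Needed}\label{sec:counter}

Let $w_1,\dots,w_N\in\{\pm1\}^T$ be orthogonal patterns with zero sum. Set $2X_{it}-1=s_iw_{it}v_{it}$, with independent signs $s_i$ of mean $0$ and $v_{it}$ of mean $1/2$. By \eqref{eq:pivot}, $V_b=\R^T$ for $b<Nh_2(1/4)$, and $\alpha(\R^T)=1/2$. However, with $N$ fixed and Laplace noise, $T^{-1}\sum_tw_{it}y_t\to s_iP_i/4$ in probability as $T\to\infty$. This one bit per appliance yields accuracy $3/4$. Thus the dependence on $T/L$ cannot be dropped from Theorem \ref{thm:acc}.

\section{Conclusion}\label{sec:end}

To leading order, a noisy meter publishes each appliance's trajectory modulo one subspace, which minimizes entropy plus resolution times dimension. This determines the leakage at every horizon and, under the conditions stated, the optimal NILM accuracy.

The results have limits. They are asymptotic, and the rate $N^{-1/12}\log N$ gives no numerical guarantee for a small home. The transitions we locate have $b$ proportional to $N$; the regime with only a bounded number of switches per reading is not resolved. The guarantees are averages over appliances and ratings, and the optimal decoders are not computationally efficient. It would be valuable to make the error relative to $b$ instead of $N$, and to learn how much of the hierarchy efficient algorithms can reach.

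\appendix

\subsection{Entropy Tools}

For a finite-valued random variable $U$ in an abelian group, let $U',U''$ be independent copies and put
\[
\sigma(U)=H(U+U')-H(U).
\]
The Ruzsa distance is $d[U;B]=H(U-B)-\frac12H(U)-\frac12H(B)$, with $U$ and $B$ taken independent. We use four known results; see \cite{tao} and \cite[Appendix A]{ggmt} for the first three.

\emph{Kaimanovich--Vershik inequality.} For independent $U,B_1,B_2$,
\begin{equation}\label{eq:kv}
H(U+B_1+B_2)+H(U)\le H(U+B_1)+H(U+B_2).
\end{equation}

\emph{Ruzsa triangle inequality.} The distance $d$ satisfies the triangle inequality. Since $\sigma(U)=d[U;-U]$, this gives $H(U-U')\le H(U)+2\sigma(U)$.

\emph{Balog--Szemer\'edi--Gowers lemma} \cite[Lemma A.2]{ggmt}. For any pair $(B_1,B_2)$ with sum $Z$,
\begin{equation}\label{eq:bsg}
\sum\nolimits_z\Pr(Z=z)\,\sigma(B_1\mid Z=z)\le3I(B_1;B_2)+2H(Z)-H(B_1)-H(B_2).
\end{equation}
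The lemma is stated for the Ruzsa distance between the two conditional laws. That distance equals $\sigma(B_1\mid Z=z)$, because $B_2=z-B_1$.

\emph{PFR theorem} \cite[Theorem 1.8]{ggmt}. If $U$ lies in a finite $\F_2$-space, there is a subspace $W$ whose uniform law is at Ruzsa distance at most $\frac{11}2\sigma(U)$ from $U$. This distance equals $H(U\bmod W)+\frac12(\dim W-H(U))$. Since $H(U)\le H(U\bmod W)+\dim W$, we obtain
\begin{equation}\label{eq:pfr}
H(U\bmod W)\le11\sigma(U),\qquad\dim W\le H(U)+11\sigma(U).
\end{equation}

We also need a standard consequence of the first two results:
\begin{equation}\label{eq:dilate}
H(U+2U')\le H(U)+4\sigma(U).
\end{equation}
Indeed, each of the pairs $(U,U')$ and $(U+U'+U'',U'-U'')$ determines $U+2U'$, and together they determine $(U,U',U'')$. Submodularity gives $H(U+2U')+H(U)\le H(U+U'+U'')+H(U'-U'')$. Each term on the right is at most $H(U)+2\sigma(U)$.

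\subsection{Proof for Lemma \ref{lem:chain}}

The function $\cH$ takes finitely many values, so minimizers exist and $\Phi$ is a minimum of $T+1$ affine functions. The cosets of $X_i$ modulo $V$ and $V'$ together determine its coset modulo $V\cap V'$, and each determines its coset modulo $V+V'$. Hence $\cH(V\cap V')+\cH(V+V')\le\cH(V)+\cH(V')$. For $b\le b'$ this gives
\[
F_b(V+V')+F_{b'}(V\cap V')\le F_b(V)+F_{b'}(V')-(b'-b)\big(\dim V'-\dim(V\cap V')\big).
\]
Take $V$ and $V'$ to minimize $F_b$ and $F_{b'}$. If $b=b'$, then $V\cap V'$ is a minimizer. If $b<b'$, then $V'\subseteq V$. Finally, a coset of $V$ contains at most $2^{\dim V}$ binary vectors. So $\cH(\{0\})\le\cH(V)+N\dim V$, and $\{0\}$ is a minimizer for $b\ge N$.\hfill$\square$

\subsection{Random Linear Measurements over Finite Fields}

Let $\xi$ take values in a finite vector space $E$ over a finite field $\F$, with finite-valued side information $A$. Take independent copies $(\xi_i,A_i)$. A \emph{query} is a uniformly random row $g\in\F^j$, and its \emph{answer} is $g\cdot\xi=\sum_{i\le j}g_i\xi_i$. Let $f(j,k)$ be the entropy of the answers to $k$ independent queries, given the queries and all side information. For $U\in E$ independent of $(\xi,A)$, put
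\[
\iota(U)=H(U+\xi\mid A)-H(U)=I(\xi;\xi+U\mid A).
\]

\begin{lemma}[Interpolation]\label{lem:interp}
Let $n,m\ge1$, $K\ge n+m$ and $M\ge\max\{H(\xi\mid A),f(n+m,1)\}$. Then
\[
f(n,m)\ge\min_U\big\{n\,\iota(U)+mH(U)+K\sigma(U)\big\}-10M\sqrt K .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the minimum, and consider $j\le n+m$. The difference $s(j,k)=f(j,k+1)-f(j,k)$ is the entropy of a new answer given $k$ earlier ones. It is nonincreasing in $k$ and lies in $[0,M]$. So the numbers $c(j,k)=s(j,k)-s(j,k+1)$ are nonnegative, and
\begin{equation}\label{eq:tele}
\sum\nolimits_kc(j,k)\le M.
\end{equation}
Also $0\le f(j+1,k)-f(j,k)\le H(\xi\mid A)\le M$.

Fix $j$ and $k\ge1$. Condition on the side information, on $k$ queries $g^1,\dots,g^k$ and their answers, and on one more query $g$. Let $U$ have the conditional law of $g\cdot\xi$, and let $\E$ average over the conditioning. Then $\E H(U)=s(j,k)$.

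To bound $\sigma(U)$, drop the $k$th answer from the conditioning and apply \eqref{eq:bsg} to $B_1=g\cdot\xi$ and $B_2=(g^k-g)\cdot\xi$. Their sum is the $k$th answer. Any two of $g$, $g^k-g$, $g^k$ are independent uniform queries. So $B_1$, $B_2$ and their sum each have average entropy $s(j,k-1)$, and the average of $I(B_1;B_2)$ is $c(j,k-1)$. Hence
\[
\E\sigma(U)\le3c(j,k-1).
\]

Now add a copy $\xi_{j+1}$ to a system of $k+1$ queries. If its column of coefficients is nonzero, an invertible row operation turns that column into $(0,\dots,0,1)^\top$ and leaves the other columns uniform. The new copy then enters only the last answer. Therefore
\[
f(j+1,k+1)-f(j,k+1)=(1-|\F|^{-k-1})\,\E\iota(U)\ge\E\iota(U)-2^{-k}M.
\]
Since $s(j,k+1)=\E H(U)-c(j,k)$, these estimates give
\begin{multline}\label{eq:step}
n\big[f(j+1,k+1)-f(j,k+1)\big]+m\big[f(j,k+2)-f(j,k+1)\big]\\
\ge\mu-3Kc(j,k-1)-m\,c(j,k)-n2^{-k}M.
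\end{multline}

Let $w=\lceil\sqrt K\rceil$. Start a walk at $(j,k)=(0,k_0)$, with $k_0$ uniform on $\{w,\dots,2w-1\}$. In each of $n+m$ independent steps, increase $j$ with probability $n/(n+m)$, and otherwise increase $k$. The displacement is independent of $k_0$. So at each step, by \eqref{eq:tele}, both $c(j,k-1)$ and $c(j,k)$ have mean at most $M/w$. Also $2^{-k}\le1/w$. By \eqref{eq:step}, the final value of $f(j,k+1)$ has mean at least $\mu-4KM/w$.

The walk ends at $(J,k_0+m+n-J)$, where $J$ is binomial with mean $n$ and $\E|J-n|\le\sqrt K/2$. By the bounds on the increments of $f$, the final value is at most $f(n,m)+M(2w+|J-n|)$. As $\sqrt K\le w\le2\sqrt K$, the lemma follows.
\end{proof}

We apply this lemma twice, first over $\F_2$ and then over a large prime field. Fix an integer $u\ge8$ and put $r=2u^8$. For a pair $(\xi,A)$ with $\xi$ in an abelian group, and for a subgroup $W$, write
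\[
H_1(W)=H(\xi\bmod W\mid A),\qquad H_r(W)=H(\xi_1+\dots+\xi_r\bmod W\mid A_1,\dots,A_r).
\]

\begin{lemma}\label{lem:f2}
Let $\xi$ lie in a finite $\F_2$-space $E$. If $H_1(W)>H_r(W)/u$ for every proper subspace $W$, then $\dim E\le(1+11/u)H_r(0)$.
\end{lemma}

\begin{proof}
We use induction on $\dim E$; the case $E=0$ is trivial. Otherwise $M:=H_r(0)\ge H_1(0)>0$. A sum of at most $r$ copies has conditional entropy at most $M$. So Lemma \ref{lem:interp} applies with this $M$ and with $n=u^8$, $m=u^6$, $K=22u^8$, and moreover $f(n,m)\le mM$.

Let $U$ attain the minimum in that lemma, and take $W$ from \eqref{eq:pfr}. Reducing $\xi+U$ modulo $W$ gives $\iota(U)\ge H_1(W)-H(U\bmod W)$. Since $K\ge11(n+m)$,
\[
u^8H_1(W)+u^6\dim W\le n\iota(U)+mH(U)+K\sigma(U)\le(u^6+47u^4)M.
\]
Hence $\dim W\le(1+47/u^2)M$ and $H_1(W)\le2M/u^2$. The hypothesis gives $H_r(W)\le2M/u$, which is also true if $W=E$. In particular $W\ne0$. The hypothesis passes to $E/W$, so by induction
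\[
\dim E\le\Big(1+\frac{47}{u^2}\Big)M+\Big(1+\frac{11}u\Big)\frac{2M}u\le\Big(1+\frac{11}u\Big)M.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:int}
Let $\xi\in\{0,1\}^T\subset\Z^T$ have finite-valued side information $A$. Let $S_0,\dots,S_{\ell-1}$ be independent sums of $r$ copies each, let $\mathbf A$ be the side information of all the copies, and put $D=\sum_{j<\ell}2^jS_j$. There is a subspace $V\subseteq\R^T$ with
\[
H(\xi\bmod V\mid A)\le\frac{T\log(r+1)}u,\qquad\ell\dim V\le H(D\mid\mathbf A)+\frac{11\ell T}u .
\]
\end{lemma}

\begin{proof}
Call a subgroup $\Gamma\subseteq\Z^T$ \emph{admissible} if $H_1(\Gamma)\le H_r(\Gamma)/u$. The group $\Z^T$ is admissible. Replacing $\Gamma$ by the group generated by $\Gamma\cap\{-1,0,1\}^T$ preserves $H_1$ and cannot decrease $H_r$. There are finitely many groups of this form, so some admissible $\Gamma$ has no proper admissible subgroup. Let $V$ be its real span. The first claim follows from $H_r(\Gamma)\le T\log(r+1)$.

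Let $B=(A,\xi\bmod\Gamma)$. Subtract from $\xi$ a fixed representative of its coset to get $\tilde\xi\in\Gamma$. Let $\bar\xi$ be the image of $\tilde\xi$ in $E=\Gamma/2\Gamma$, an $\F_2$-space of dimension $\dim V$. Define $\bar H_1,\bar H_r$ from the pair $(\bar\xi,B)$. If a proper subspace $W\subset E$ has preimage $\Gamma'\subset\Gamma$, the chain rule gives
\[
H_1(\Gamma')=H_1(\Gamma)+\bar H_1(W),\qquad H_r(\Gamma')\ge H_r(\Gamma)+\bar H_r(W).
\]
Since $\Gamma$ is admissible and $\Gamma'$ is not, $\bar H_1(W)>\bar H_r(W)/u$. Lemma \ref{lem:f2} and $\bar H_r(0)\le T$ now give $\dim V\le\bar H_r(0)+11T/u$.

Condition on all copies of $B$. Then $D$ is a translate of $\sum_j2^j\tilde S_j$, with independent $\tilde S_j\in\Gamma$. For independent $\tilde S,D'\in\Gamma$, revealing first the class of $\tilde S+2D'$ modulo $2\Gamma$ and then $\tilde S$ shows that
\[
H(\tilde S+2D')\ge H(\tilde S\bmod2\Gamma)+H(D').
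\]
Iterating and averaging gives $H(D\mid\mathbf A)\ge\ell\bar H_r(0)$, which proves the second claim.
\end{proof}

We return to the $N$ appliances. For a uniform $m\times N$ matrix $G$ over $\F_p$, let $GX=(\sum_iG_{ji}X_i)_{j\le m}$, computed in $\F_p^T$.

\begin{proposition}\label{prop:field}
Let $m,\ell\ge1$ with $m\ell\le N$, and let $p\ge r2^\ell$ be prime. Then
\[
H(GX\mid G,A)\ge\Phi(m\ell)-CT\Big(\frac{N\log u}u+u^4\sqrt N\log p\Big).
\]
\end{proposition}

\begin{proof}
Let $\xi=X_{\mathsf i}$ for a uniform index $\mathsf i$, with side information $A^\circ=(\mathsf i,A_{\mathsf i})$. Then $NH(\xi\bmod V\mid A^\circ)=\cH(V)$. Define $f$ and $\iota$ from this pair, viewing $\xi$ in $\F_p^T$.

\emph{Step 1: Reduction to identical laws.} Consider the conditional entropy of $m$ answers when there are $k_i$ independent copies of appliance $i$. By \eqref{eq:kv}, it is concave in each $k_i$. By Jensen's inequality, one coordinate at a time, replacing $k_i=1$ by independent Poisson variables of mean $1$ cannot increase its mean. With $J$ Poisson of mean $N$, this gives
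\begin{equation}\label{eq:poisson}
H(GX\mid G,A)\ge\E f(J,m)\ge f(N,m)-T\sqrt N.
\end{equation}

\emph{Step 2: A real subspace for each $U$.} Fix $U\in\F_p^T$ independent of $(\xi,A^\circ)$, and write $\sigma=\sigma(U)$. Apply Lemma \ref{lem:int} to $\xi$ with the side information $A'=(A^\circ,\xi+U)$. The resulting $V$ satisfies
\begin{equation}\label{eq:v1}
H(\xi\bmod V\mid A^\circ)\le\iota(U)+T\log(r+1)/u.
\end{equation}

For a random $B\in\F_p^T$, let $\|B\|=H(U'+B)-H(U)$, with $U'$ a fresh copy of $U$. By \eqref{eq:kv}, this is subadditive over independent summands. Since $p$ is odd, \eqref{eq:kv} and \eqref{eq:dilate} give
\[
\|2B\|\le H(U'+2U''+2B)-H(U)\le4\sigma+\|B\|.
\]
Given $A'$, the variables $U'-\xi$ and $U'+U$ differ by a constant. So $\|-\xi\|$, computed under the conditional law given $A'$, has mean $H(U'+U\mid A')-H(U)\le\sigma$.

The copies in $D=S_0+2(S_1+2(\cdots))$ are independent given their side information $\mathbf A'$. Thus $\|-D\|$ has mean at most $\ell(r+4)\sigma$. The coordinates of $D$ lie in $[0,p)$, so reduction modulo $p$ does not change its entropy. Hence $H(D\mid\mathbf A')\le H(U)+\ell(r+4)\sigma$, and Lemma \ref{lem:int} gives
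\begin{equation}\label{eq:v2}
\ell\dim V\le H(U)+\ell(r+4)\sigma+11\ell T/u.
\end{equation}

\emph{Step 3: Interpolation.} Put $K=N(r+4)$. By \eqref{eq:v1}, \eqref{eq:v2} and $m\ell\le N$, every $U$ satisfies
\[
N\iota(U)+mH(U)+K\sigma(U)\ge\Phi(m\ell)-NT\big(\log(r+1)+11\big)/u.
\]
Apply Lemma \ref{lem:interp} with $n=N$ and $M=T\log p$, and then use \eqref{eq:poisson}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:leak}}

\emph{Removing the noise.} Let $Y^0=\sum_iP_iX_i$ and $\bar Y=\lfloor Y^0/\lambda\rfloor$, coordinatewise. The integer $\lfloor y_t/\lambda\rfloor-\bar Y_t$ has mean absolute value at most $\kappa+1$. Hence $H(\bar Y\mid Y)\le CT\log\kappa$. Writing $h$ for differential entropy, Assumption \ref{as3} also gives
\[
h(Y\mid\bar Y,P,A)\le T\log(2e(\kappa+1)\lambda),\qquad h(Y\mid X,P,A)\ge T\log(\lambda/\kappa).
\]
Since $I(X;Y\mid P,A)=I(\bar Y;Y\mid P,A)+I(X;Y\mid\bar Y,P,A)$, the leakage differs from $H(\bar Y\mid P,A)$ by at most $CT\log\kappa$. It remains to estimate this entropy.

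\emph{Upper bound.} Let $V=V_b$ and $d=\dim V$. Condition on $P$ and on all the cosets $X_i\bmod V$. Then $Y^0/\lambda$ lies in a fixed coset of $V$ and in $[0,N/\lambda]^T$. Fix a point $x$ of this intersection. Let $J$ be independent and uniform on $[0,1)^T$, so that $h(\bar Y+J)=H(\bar Y)$. The component of $\bar Y+J-x$ in $V$ has norm at most $\sqrt T(N/\lambda+1)$, and its component in $V^\perp$ has norm at most $\sqrt T$. The Gaussian maximum entropy bound for these two components gives $H(\bar Y)\le d\log(N/\lambda+1)+CT$. Removing the conditioning on the cosets,
\[
H(\bar Y\mid P,A)\le\cH(V)+bd+CT\log N=\Phi(b)+CT\log N.
\]

\emph{Lower bound.} As $\Phi\le NT$, we may assume $N\ge8^{12}$. Take $u=\ell=\lfloor N^{1/12}\rfloor$ and a prime $p\in[r2^\ell,2r2^\ell]$. Then $\ell\le\log p\le\ell+2+\log N$. Put
\[
b'=\min\{b,N\},\qquad\rho=\frac1{\kappa N},\qquad m=\Big\lfloor\frac{b'-\log(\kappa N)}{\log p}\Big\rfloor .
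\]
If $m\le0$, then $\Phi(b)=\Phi(b')\le b'T\le C\omega NT$, and we are done. Otherwise $m\ell\le N$, $\lambda\le\rho p^{-m}$ and $0\le b'-m\ell\le C\omega N$. Proposition \ref{prop:field} and Lemma \ref{lem:chain} give
\begin{equation}\label{eq:GX}
H(GX\mid G,A)\ge\Phi(b)-C\omega NT.
\end{equation}

We now find $G$ among the digits of the ratings. If $P_i$ has density $\varphi$, the fractional part $\{P_i/\rho\}$ has density $\rho\sum_k\varphi(\rho(k+x))$ at $x\in[0,1)$. This Riemann sum is within $\rho\kappa=1/N$ of $1$. So there are independent uniform $\Theta_i\in[0,1)$, with $(P,\Theta)$ independent of $(X,A)$, such that $\Theta_i=\{P_i/\rho\}$ outside a set of \emph{bad} indices of expected size at most $1$. Let $G_{ji}$ be the $j$th base-$p$ digit of $\Theta_i$, for $j\le m$. This matrix is uniform.

Condition on $(P,\Theta,A)$, and reveal the trajectories with bad indices, at an expected cost of at most $T$ bits. Then $\bar Y_t$ locates $R_t=\sum_i\Theta_iX_{it}$ modulo $1$ in an interval of length $\lambda/\rho\le p^{-m}$. One further bit determines the first $m$ digits of $\{R_t\}$. Modulo $p$, the $j$th digit equals
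\[
\sum\nolimits_iG_{ji}X_{it}+\Big\lfloor\sum\nolimits_i\{p^j\Theta_i\}X_{it}\Big\rfloor .
\]
The second term is a carry in $\{0,\dots,N-1\}$. Revealing all the carries therefore determines $GX$, so
\[
H(GX\mid G,A)\le H(\bar Y\mid P,A)+T(2+m\log N).
\]
Since $m\le N/\ell$, the last term is at most $C\omega NT$. Together with \eqref{eq:GX}, this completes the proof.\hfill$\square$

\subsection{Proof for Theorem \ref{thm:what}}

Both claims are trivial if $\omega>\gamma$, so assume $\omega\le\gamma$. Let $R=C\omega NT$ bound the error of Theorem \ref{thm:leak} for $N$ or $2N$ appliances, with $4\kappa$ in place of $\kappa$. Steps 1 and 2 hold for any readings that satisfy our assumptions with $2\kappa$, at any resolution $b$. Let $0<\eta\le1$, and put
\[
V^+=V_{(1+\eta)b},\qquad V^-=V_{b/(1+\eta)},\qquad Q_i=X_i\bmod V^+,\qquad Q=(Q_i).
\]

\emph{Step 1: Revealing some appliances.} Theorem \ref{thm:leak} with side information $(A_i,Q_i)$, tested at $V^+$, gives $I(X;Y\mid P,A,Q)\le b\dim V^++R$.

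Independently for each $i$, let $B_i=X_i$ with probability $\eta/(1+\eta)$, and let $B_i$ be an erasure otherwise. With side information $(A_i,Q_i,B_i)$, the objective at any subspace $V$ is
\[
\frac{\cH(V\cap V^+)-\cH(V^+)}{1+\eta}+b\dim V\ge b\big(\dim V^+-\dim(V\cap V^+)\big)+b\dim V\ge b\dim V^+,
\]
because $V^+$ minimizes $F_{(1+\eta)b}$. So $I(X;Y\mid P,A,Q,B)\ge b\dim V^+-R$. Subtracting gives $I(B;Y\mid P,A,Q)\le2R$.

The $B_i$ are conditionally independent, so the left side is at least $\frac\eta{1+\eta}\sum_iI(X_i;Y\mid P,A,Q)$. By independence, removing the other $Q_j$ from the conditioning cannot increase the $i$th term. Hence
\begin{equation}\label{eq:s1}
\sum\nolimits_iI(X_i;Y\mid Q_i,P,A)\le4R/\eta .
\end{equation}
Taking $\eta=\gamma$ proves \eqref{eq:nothing}, since $P$ and the other $A_j$ are independent of $(X_i,A_i)$.

\emph{Step 2: Adding some appliances.} Add to the load an independent copy of each appliance, including its rating and fluctuation. Keep each copy with probability $\eta$, and otherwise set its trajectory and fluctuation to zero. Tell the observer which copies are kept. Write $X'$ for the new trajectories, $Y'$ for the new readings, and $\Omega$ for all ratings and side information. The function $\cH$ becomes $(1+\eta)\cH$, so Theorem \ref{thm:leak} gives
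\[
I(X,X';Y'\mid\Omega)\ge(1+\eta)\cH(V^-)+b\dim V^--R\ge\eta\cH(V^-)+\Phi(b)-R.
\]
Revealing the added loads shows that $I(X;Y'\mid X',\Omega)\le I(X;Y\mid P,A)\le\Phi(b)+R$. Moreover, by independence,
\[
I(X';Y'\mid\Omega)\le\sum\nolimits_iI\big(X_i';Y'\mid(X'_j)_{j\ne i},\Omega\big)\le\eta\sum\nolimits_iI(X_i;Y\mid P,A).
\]
For the last inequality, suppose that copy $i$ is kept. Reveal and subtract the loads of the other copies and of the original appliance $i$. What remains has the law of the original system. Combining these three estimates,
\begin{equation}\label{eq:s2}
\sum\nolimits_iI(X_i;Y\mid P,A)\ge\cH(V^-)-2R/\eta .
\end{equation}
Now $I(X_i;Y\mid P,A)=I(Q_i;Y\mid P,A)+I(X_i;Y\mid Q_i,P,A)$. So \eqref{eq:s1} and \eqref{eq:s2} yield
\begin{equation}\label{eq:s3}
\sum\nolimits_iH(Q_i\mid Y,P,A)\le\cH(V^+)-\cH(V^-)+6R/\eta .
\end{equation}

\emph{Step 3: Avoiding a breakpoint.} Let $k=\lceil\sqrt{\gamma/\omega}\rceil$, $\eta=\gamma/(2k)$, and $b_j=b(1+\eta)^{-2j}$ for $1\le j\le k$. Then $b_j\ge(1-\gamma)b$. The differences $\cH(V_{(1+\eta)b_j})-\cH(V_{b_j/(1+\eta)})$ telescope, so one of them is at most $NT/k$.

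For that $j$, add independent uniform noise on $[-2^{-b_j},2^{-b_j}]$ to each reading. The degraded readings have resolution $b_j$ and satisfy our assumptions with $2\kappa$. Apply \eqref{eq:s3} to them. Returning to the original readings can only reduce the conditional entropy, and by Lemma \ref{lem:chain} the coset modulo $V_{(1+\eta)b_j}$ determines the coset modulo $V_{(1-\gamma)b}$. So the left side of \eqref{eq:all} is at most $NT/k+12kR/\gamma\le C\sqrt{\omega/\gamma}\,NT$.\hfill$\square$

\subsection{Proof for Theorem \ref{thm:acc}}

By Pinsker's inequality, adding an observation $O'$ to an observation $O$ raises the optimal probability of guessing a bit $B$ by at most $\sqrt{I(B;O'\mid O)}$.

Fix $i$ and let $O_i=(Y,P,(A_j)_{j\ne i})$. Let $A_i^{(k)}$ be the side information on appliance $i$ when exactly $k$ checks are made. With $Q_i=X_i\bmod V_{(1+\gamma)b}$, define
\[
g(k)=I\big(X_i;O_i\mid Q_i,A_i^{(k)}\big).
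\]
The time of the next check is uniform and independent, so the chain rule gives
\[
g(k)-g(k+1)=\frac1T\sum\nolimits_tI\big(X_{it};O_i\mid Q_i,A_i^{(k)}\big)\in[0,1].
\]
Put $\Delta=g(0)-g(L)\le L$. Then $g(k)\ge\max\{\Delta-k,0\}$, so $\sum_{k<L}g(k)\ge\Delta^2/2$. Averaging over the number of checks,
\[
\frac1T\sum\nolimits_tI(X_{it};O_i\mid Q_i,A_i)=\frac\Delta L\le\sqrt{\frac{2I(X_i;O_i\mid Q_i,A_i)}L}.
\]
By \eqref{eq:nothing} and Jensen's inequality, the average of this over $i$ is at most $\theta^2$. An observer who holds both the meter data and $Q_i$ therefore has accuracy at most $\alpha(V_{(1+\gamma)b})+\theta$. This proves the upper bound.

For the lower bound, take $Q_i=X_i\bmod V_{(1-\gamma)b}$ and $g(k)=H(Q_i\mid O_i,A_i^{(k)})$. Now $g(k)-g(k+1)$ is the average over $t$ of $I(X_{it};Q_i\mid O_i,A_i^{(k)})$. The same argument, with \eqref{eq:all}, shows that handing $Q_i$ to the observer raises its accuracy by at most $\theta$. The resulting accuracy is at least $\alpha(V_{(1-\gamma)b})$.\hfill$\square$

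\subsection{Proof for Theorem \ref{thm:thr}}

We may assume $c<1$. Extend the processes to all integer times. Let $a_\tau$ be the maximum, over the list of chains, of $I(X_{i0};(X_{it})_{t\le-\tau})$. It is at most the information between two hidden states at distance $\tau$, so $a_\tau\to0$. For any observation $O$, the chain rule along each residue class modulo $\tau$ gives
\begin{equation}\label{eq:mix}
\sum\nolimits_{t=1}^TI(X_{it};O)\le\tau I(X_i;O)+Ta_\tau .
\end{equation}
Also $H_\star\le N$, and \eqref{eq:pivot} gives
\begin{equation}\label{eq:rate}
\cH(V)\ge(T-\dim V)H_\star .
\end{equation}

\emph{Part 1.} With $\gamma=c/2$ we have $(1+\gamma)b<H_\star$. By \eqref{eq:rate}, $V_{(1+\gamma)b}=\R^T$. By \eqref{eq:nothing} and \eqref{eq:mix}, the average of $I(X_{it};Y,P)$ over $i$ and $t$ is at most $\tau\zeta+a_\tau$. Pinsker's inequality gives
\[
0\le\alpha^*-\alpha(\R^T)\le\sqrt{\tau\zeta+a_\tau}
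\]
for every $T$. Let $N\to\infty$ and then $\tau\to\infty$.

\emph{Part 2.} First consider a window of fixed length $T_0$, and let $X_i$ and $Y$ refer to this window. Take $\gamma=c/(2+2c)$, so that $(1-\gamma)b\ge H_\star+cN/2$. Let $V=V_{(1-\gamma)b}$ and $d=\dim V$.

Let $s$ be the logarithm of the largest number of hidden states in the list. The window shares at most $s$ bits with the past, so $\cH(\{0\})\le T_0H_\star+Ns$. Comparing the objective at $V$ and at $\{0\}$, and using \eqref{eq:rate}, gives $d\le2s/c$.

Let $X_i'$ be a conditionally independent copy of $X_i$ given $X_i\bmod V$. The difference $D=X_i-X_i'$ lies in $V\cap\{-1,0,1\}^{T_0}$, so it takes at most $3^d$ values. The event $D_t=1$ forces $X_{it}=1$, and $D$ is symmetric. Hence
\[
I(X_{it};D)\ge\tfrac12\Pr(X_{it}\ne X_{it}')\log\frac1{\Pr(X_{it}=1)}.
\]
The last logarithm is bounded away from $0$ over the list. By \eqref{eq:mix}, the expected fraction of times at which $X_i'$ is wrong is $O(\tau/T_0+a_\tau)$, with a constant that depends only on $c$ and the list.

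The observer estimates $X_i\bmod V$ by its most likely value, and samples a trajectory from the prior conditioned on that value. The error probability of the first step is at most $H(X_i\bmod V\mid Y,P)$. By \eqref{eq:all}, its average over $i$ is at most $\zeta T_0$. Doing this separately in $\lfloor T/T_0\rfloor$ disjoint windows gives
\[
1-\alpha^*\le\zeta T_0+O(\tau/T_0+a_\tau)+T_0/T .
\]
Let $N,T\to\infty$, then $T_0\to\infty$, and finally $\tau\to\infty$.\hfill$\square$

\end{document}
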